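# Sharp Size Exponents for Physics-informed Neural Networks Approximating Semilinear Wave Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal algebraic rate at which the generalization error of a physics-informed tanh network can decay with its size, for the damped semilinear wave equation on a smooth bounded domain of dimension $d\le5$. Let the solution have $H^{k+1}$ regularity, $k\ge4$, and let the damping and the nonlinearity $f(x,u)$ be $C^m$, $m\ge k-1$. In terms of the number of nonzero parameters, the optimal exponent over this class is $\min\{k/d,\ m/(d+1)\}$. Two hidden layers attain it up to an arbitrarily small loss in the exponent. Networks of logarithmic depth with quasi-polynomially bounded parameters cannot exceed it. For $m\le k$, the optimal exponent in terms of the width of two hidden layers is $2m/(d+1)$. For $C^{k-1}$ nonlinearities, the exponent $(k-1)/(d+1)$ of Lorenz, Bacho and Kutyniok is therefore optimal when parameters are counted, and half the optimal one when neurons are counted.

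## 1. Introduction

The cost of approximating the solution of a partial differential equation depends on its smoothness and on the number of variables. For evolution equations it is not obvious what this number should be. The solution is a function of $d+1$ variables, but it is determined by data in $d$ variables. The question matters for physics-informed neural networks (PINNs), which represent the whole space-time solution by one network.

Lorenz, Bacho and Kutyniok [1] analyse PINNs for the semilinear wave equation. For $H^{k+1}$ solutions and $C^{k-1}$ nonlinearities, they obtain tanh networks with two hidden layers of width $W\asymp N^{d+1}$ and generalization error $O(N^{-(k-1)}\ln^2N)$ [1, Theorem 4.1 and Corollary 4.2]. The resulting exponent is $(k-1)/(d+1)$. This article determines how far it can be improved.

### 1.1. PINNs and Their Size

A PINN [2] is trained to reduce the residuals of the equation and of the initial and boundary conditions. As in [1], the combined $L^2$-norm of these residuals is called the *generalization error*, and the $L^2$-distance to the solution is the *total error*. We measure size by the number $P$ of nonzero parameters or by the width $W$. The two measures differ, since two hidden layers of width $W$ can carry about $W^2$ parameters.

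### 1.2. Earlier Approximation Results

The bounds of [1], like those of [4] for the Navier–Stokes equations and of [5] for the wave and sine-Gordon equations, rest on the construction of De Ryck, Lanthaler and Mishra [3]. It treats the solution as an arbitrary Sobolev function of $d+1$ variables. Muñoz and Valenzuela [6] study ReLU approximation of nonlinear waves for short times or small data. Schaeffer [7] emulates a discrete Picard iteration, with a size exponent that has a separate contribution from time.

For linear equations, saving one variable is a familiar idea. It underlies Trefftz and quasi-Trefftz methods [8], the plane-wave networks for Barron data in [9], and the local approximation spaces of Doumèche [10, Lemma B.3]. These are the closest precedents we know for our upper bound. Here we must also handle a nonlinearity of finite smoothness and a curved Dirichlet boundary, and we must control the strong residual.

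Several of our tools are classical. Measuring the regularity of nonlinear waves by the distance to the light cone goes back at least to Beals [11]. Sharing ridge directions among many frequencies follows Petrushev [12]. The tanh cutoffs and the finite-difference multiplication come from [3], and the counting argument is in the spirit of [13]. Doubled exponents in the width are known for deeper ReLU networks [14]. We obtain them with two hidden layers through the splitting of Paterson and Stockmeyer [15].

### 1.3. Methodology

We address three questions.

- **Q1.** Which decay rates are impossible for networks with $P$ parameters?
- **Q2.** Do two hidden layers reach this limit?
- **Q3.** What is the optimal rate in terms of the width?

For Q1 we construct two examples. One hides information in the initial velocity, and the other hides it in the nonlinearity. For Q2 we use that the wave operator costs only one derivative when it is applied repeatedly to a solution. On each cube of a Whitney decomposition, this confines the relevant frequencies to a thin neighbourhood of the light cone. All Whitney layers then have the same cost, and no analysis of glancing rays is needed. For Q3 we let many neurons of the second layer share one first layer.

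### 1.4. Contributions

For the class of problems defined in Section 3, we prove the following.

- No network of logarithmic depth with quasi-polynomially bounded parameters beats the exponent $\min\{k/d,m/(d+1)\}$. A single problem witnesses this for all large $P$.
- Two hidden layers attain every smaller exponent. Thus the time variable has no effect on the optimal exponent exactly when $m\ge k+k/d$.
- We also find the optimal exponents for the total error and for the error of the time derivative.
- For $m\in\{k-1,k\}$, the optimal exponent in the width of two hidden layers is $2m/(d+1)$.

## 2. Mathematical Preliminaries

**Definition 2.1 (Neural networks).** A tanh network is a map $A_{s+1}\circ\tanh\circ A_s\circ\dots\circ\tanh\circ A_1$ from $\mathbb R^{d+1}$ to $\mathbb R$, where the $A_l$ are affine and $\tanh$ acts componentwise. It has $s$ hidden layers. Its parameters are the weights and biases of the $A_l$. We denote by $\mathcal N_P$ the set of tanh networks with at most $P$ nonzero parameters, at most $\ln P$ hidden layers, and all parameters bounded by $P^{\ln P}$.

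For large $P$, this allows any fixed depth and any fixed polynomial bound on the parameters, which is the regime of [1].

Throughout, $n=d+1$, $z=(x,t)$ and $\Box=\partial_t^2-\Delta$. For a frequency $\zeta=(\xi,\tau)\in\mathbb R^d\times\mathbb R$ we put
$$K(\zeta)=|\zeta|_\infty,\qquad L(\zeta)=\big||\tau|-|\xi|\big|,$$
and we define
$$\Lambda(B)=\{\zeta\in\mathbb Z^n:\ K(\zeta)^d(1+L(\zeta))\le B\}.$$
This set is a hyperbolic cross around the light cone. Constants $c,C>0$ may depend on the problem, but never on the size of the network.

## 3. The Semilinear Wave Equation

Let $1\le d\le5$, let $\Omega\subset\mathbb R^d$ be a bounded $C^\infty$ domain, and let $T>0$. Put $Q=\Omega\times(0,T)$ and $Q'=\Omega\times(0,T+1)$. We consider
$$\Box u+a(x)u_t+f(x,u)=0,\qquad u|_{\partial\Omega}=0,\qquad (u,u_t)|_{t=0}=(u_0,u_1).\tag{3.1}$$
Fix integers $k\ge4$ and $m\ge k-1$. The problem belongs to the class $\mathcal P(k,m)$ if:

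- **(H1)** $a\in C^m(\overline\Omega)$ and $f\in C^m(\overline\Omega\times\mathbb R)$.
- **(H2)** It has a solution with $\partial_t^iu\in L^\infty(0,T+1;H^{k+1-i}(\Omega))$ for $0\le i\le k+1$.

The global solutions used in [1, Theorem 3.2] satisfy (H2), and the nonlinearities of [1] correspond to $m=k-1$. We assume more smoothness of $\partial\Omega$ and $a$ than [1] does. We need no sign or growth conditions.

## 4. Optimal Rates for the Semilinear Wave Equation

### 4.1. PINN Residuals

We use the generalization error of [1]:
$$\begin{aligned}\mathcal E_G(v)^2={}&\|\Box v+av_t+f(x,v)\|_{L^2(Q)}^2+\|v\|_{H^1(0,T;L^2(\partial\Omega))}^2\\&+\|v(0)-u_0\|_{H^1(\Omega)}^2+\|v_t(0)-u_1\|_{L^2(\Omega)}^2.\end{aligned}$$
The relevant exponents are
$$\beta=\min\Big\{\frac kd,\frac m{d+1}\Big\},\qquad \beta_i=\min\Big\{\frac{k+1-i}d,\frac{m+2-i}{d+1}\Big\}\quad(i=0,1).$$
The three theorems below are proved in Appendix C.

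### 4.2. Question 1

**Theorem 4.1.** *Let $a>0$ be constant. There are two problems in $\mathcal P(k,m)$, with global solutions and data in $D((-\Delta)^{(k+1)/2})\times D((-\Delta)^{k/2})$, such that the following holds for all large $P$, all $v\in\mathcal N_P$ and $i=0,1$.*

*(a) In the first problem $f=0$, and*
$$\mathcal E_G(v)\ge\frac{P^{-k/d}}{(\ln P)^C},\qquad\|\partial_t^i(v-u)\|_{L^2(Q)}\ge\frac{P^{-(k+1-i)/d}}{(\ln P)^C}.$$

*(b) In the second problem the data are smooth, $f\in C^m_c(\Omega\times(0,\infty))$, and*
$$\mathcal E_G(v)\ge\frac{P^{-m/(d+1)}}{(\ln P)^C},\qquad\|\partial_t^i(v-u)\|_{L^2(Q)}\ge\frac{P^{-(m+2-i)/(d+1)}}{(\ln P)^C}.$$

Both examples satisfy the damping and growth assumptions (A1) and (A2) of [1]. Their solutions are constructed explicitly, a situation admitted by [1, Remark 4.4].

### 4.3. Question 2

These two examples are the only obstructions at the level of exponents.

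**Theorem 4.2.** *For every problem in $\mathcal P(k,m)$ and every $\varepsilon>0$ there are $C,\kappa$ with the following property. For all large $P$ there is a tanh network $v$ with two hidden layers and at most $P$ nonzero parameters, each bounded by $P^\kappa$, such that*
$$\mathcal E_G(v)\le CP^{-\beta+\varepsilon},\qquad\|v-u\|_{H^i(Q)}\le CP^{-\beta_i+\varepsilon}\quad(i=0,1).$$

**Corollary 4.3.** *The supremum of all $s$ such that $\inf_{v\in\mathcal N_P}\mathcal E_G(v)=O(P^{-s})$ for every problem in $\mathcal P(k,m)$ equals $\beta$. The corresponding suprema for the errors in $L^2(Q)$ and in $H^1(0,T;L^2(\Omega))$ are $\beta_0$ and $\beta_1$.*

*Proof.* Combine Theorems 4.1 and 4.2. ∎

For $m\ge k+k/d$ we have $\beta=k/d$. Making all residuals small then costs, in the exponent, no more than approximating the initial velocity alone.

### 4.4. Question 3

**Theorem 4.4.** *For every problem in $\mathcal P(k,m)$ and every $\varepsilon>0$ there are $C,\kappa$ with the following property. For all large $W$ there is a tanh network $v$ with two hidden layers of width at most $W$ and parameters bounded by $W^\kappa$ such that*
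$$\mathcal E_G(v)\le CW^{-2\min\{k,m\}/(d+1)+\varepsilon}.$$
*Conversely, for the problem of Theorem 4.1(b), any fixed $\kappa$ and all large $W$, every such network satisfies $\mathcal E_G(v)\ge W^{-2m/(d+1)}(\ln W)^{-C}$.*

The two exponents agree when $m\le k$, which includes the smoothness of $f$ assumed in [1].

## 5. An Illustration

Take $d=3$ and $k=6$, so that the exponent in [1] is $5/4$. Our theorems give the following optimal exponents for $\mathcal E_G$.

| $m$ | In the number of parameters | In the width of two hidden layers |
|---|---|---|
| $5$ | $5/4$ | $5/2$ |
| $6$ | $3/2$ | $3$ |
| $7$ | $7/4$ | between $3$ and $7/2$ |
| $\ge8$ | $2$ | between $3$ and $4$ |

For the cubic equation with smooth damping and a solution satisfying (H2), generalization error $\delta$ is therefore reached with $\delta^{-1/2-o(1)}$ parameters. The network of [1] has about $\delta^{-4/5}$ neurons.

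## 6. Conclusion

The size of a PINN for (3.1) is governed by two sources of information: data in $d$ variables and a nonlinearity in $d+1$ variables. Two hidden layers match the larger of the two costs, and logarithmic depth does not improve the exponent in $P$. These results concern the existence of networks and make no claim about training. The optimal exponent in the width remains open for $m>k$.

## Appendix A. Results from Analysis

In the appendices, $N$ is a large power of two, $\rho=N^\eta$ with $0<\eta<1$, and $J\ge4$ is an integer. Constants may depend on $\eta$ and $J$. A quantity is *negligible* if it is $O(N^{C_0}\rho^{-J})$ with $C_0$ independent of $J$. At the end of a proof, $J$ is fixed so large that all negligible terms together are $O(N^{-k-1})$. We write
$$k'=\min\{k,m\},\qquad j=1+\min\{m-k,\lceil k/d\rceil\},\qquad F=\Box u=-au_t-f(x,u).$$

**Lemma A.1.** *For a problem in $\mathcal P(k,m)$ we have $F\in H^{k'}(Q')$ and $\Box^ju\in H^{k+1-j}(Q')$.*

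*Proof.* A *term of type* $(\mu,\nu)$ is an expression $c(x,u)\prod_l\partial^{\gamma_l}u$, where the product may be empty and
$$c\in C^{m-\nu},\qquad1\le|\gamma_l|\le\mu+1,\qquad\sum_l|\gamma_l|\le\nu+1.$$

We first show that such a term lies in $L^\infty_tL^2_x$ if $\mu\le k$ and $\nu\le\min\{m,k+\lceil k/d\rceil\}$. By (H2), the function $u$ and all factors of order below $k+1-d/2$ are bounded. If at most one other factor occurs, we are done.

Suppose that $p\ge2$ other factors occur. Each lies in $L^\infty_tL^q_x$ whenever $1/q>1/2-(k+1-|\gamma_l|)/d$. The sum of these lower limits is at most
$$\frac12-\frac{(p-1)(k+1-d/2)-\lceil k/d\rceil}{d}<\frac12,$$
because $\lceil k/d\rceil<k+1-d/2$ for $k\ge4$ and $d\le5$. Hölder's inequality gives the claim.

The function $F$ is a sum of terms of type $(0,0)$. A first derivative turns type $(\mu,\nu)$ into a sum of terms of type $(\mu+1,\nu+1)$. Hence all derivatives of $F$ up to order $k'$ lie in $L^\infty_tL^2_x$.

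The operator $\Box$ turns type $(\mu,\nu)$ into a sum of terms of type $(\mu+1,\nu+2)$. Indeed, in the product and chain rules, the order of a factor rises by two only in the combination $\Box\partial^\gamma u$. We replace this combination by $\partial^\gamma F$, which is a sum of terms of type $(|\gamma|,|\gamma|)$.

To justify each step, apply it to an interior mollification $u_\epsilon$, for which $\Box\partial^\gamma u_\epsilon=(\partial^\gamma F)_\epsilon$. The step involving $\Box$ is needed only when $m>k$. In that case $\partial^\gamma F$, $|\gamma|\le k$, obeys the same Sobolev bounds as a derivative of $u$ of order $|\gamma|+1$. All resulting terms are bounded in $L^2_{\rm loc}$ and converge almost everywhere, so they converge as distributions.

If $j=0$, the second assertion follows from (H2). Otherwise, for $|\alpha|\le k+1-j$, the function $\partial^\alpha\Box^{j-1}F$ is a sum of terms of type $(k,k+j-1)$. These lie in $L^2(Q')$. ∎

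Define
$$\|w\|_*=\|\Box w\|_{L^2(Q)}+\|w\|_{H^1(Q)}+\|w\|_{H^1(0,T;L^2(\partial\Omega))}+\|w(0)\|_{H^1(\Omega)}+\|w_t(0)\|_{L^2(\Omega)}.$$
The trace theorem gives $\|w\|_*\le C\|w\|_{H^2(Q)}$. Since $f$ is locally Lipschitz,
$$\mathcal E_G(v)\le C(R)\,\|v-u\|_*\qquad\text{whenever }\|v\|_{L^\infty(Q)}\le R.\tag{A.1}$$
We will also use the embedding $H^4\subset L^\infty$, valid since $n\le6$.

**Lemma A.2.** *Let $\phi\in C_c^\infty(0,1)$ have integral one and vanishing moments of orders $1,\dots,k$. Put $S_\phi w(t)=\int\phi(s)w(t+s/N)\,ds$ and $U=S_\phi u$. Then*
$$\|U-u\|_*\le CN^{-k'},\qquad\|U-u\|_{H^i(Q)}\le CN^{i-k-1}\quad(i=0,1).\tag{A.2}$$
*Moreover, there is $V\in H^{2J}(\mathbb R^n)$ with*
$$\|V-U\|_{H^i(Q)}\le CN^{i-k'-2}\quad(0\le i\le4),\qquad\|V\|_{H^i(\mathbb R^n)}\le CN^i\quad(0\le i\le2J).\tag{A.3}$$

*Proof.* The operator $S_\phi$ commutes with derivatives and preserves the Dirichlet condition. So (A.2) follows from Taylor's formula in $t$, (H2) and Lemma A.1.

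Let $A=(1-N^{-2}\Delta)^{-1}$ with Dirichlet conditions, and let $\|w\|_{i,N}=\sum_{|\alpha|\le i}N^{-|\alpha|}\|\partial_x^\alpha w\|_{L^2(\Omega)}$. The operator $A$ is a contraction on $L^2$, and $-N^{-2}\Delta Aw=w-Aw$. Elliptic regularity, interpolation and induction on $i$ give
$$\|Aw\|_{i+2,N}\le C_i\|w\|_{i,N}.\tag{A.4}$$

Put $\phi_l=(1-\partial_s^2)^l\phi$. From $N^{-1}\partial_tS_\phi=-S_{\phi'}$ and $\Delta u=u_{tt}-F$ we obtain
$$S_{\phi_l}u=AS_{\phi_{l+1}}u+N^{-2}AS_{\phi_l}F.$$
Iteration yields
$$U=A^JS_{\phi_J}u+N^{-2}\sum_{l=0}^{J-1}A^{l+1}S_{\phi_l}F.\tag{A.5}$$

Extend $F$ to $\mathbb R^n$ and mollify it at scale $1/N$, using a kernel with vanishing moments. This gives $G$ with $\|F-G\|_{H^i(Q')}\le CN^{i-k'}$ for $i\le2$, and $\|G\|_{H^i}\le C_iN^i$ for all $i$.

Define $V$ on $Q$ by replacing $F$ with $G$ in (A.5). Each time derivative falls on the kernel and costs a factor $N$. Spatial derivatives are bounded by (A.4). This proves (A.3) on $Q$. Finally, extend $V$ by Stein's operator, which is bounded $H^i(Q)\to H^i(\mathbb R^n)$ for all $i\ge0$ simultaneously [16, Chapter VI]. ∎

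**Lemma A.3.** *There is a finite family of dyadic cubes $q$, with centres $z_q$ and sides $\ell_q\in[1/N,1]$, with the following properties. Write $y_q=(z-z_q)/\ell_q$ and $q^*=\{|y_q|_\infty\le2\}$.*

1. *The $q^*$ have bounded overlap, and $q^*\subset Q$ if $\ell_q>1/N$.*
2. *$\sum_q\ell_q^d\le C\ln N$.*
3. *There are smooth $\chi_q$, supported in $\{|y_q|_\infty<1\}$, with $\sum_q\chi_q=1$ on $\overline Q$ and $|\partial^\alpha\chi_q|\le C_\alpha\ell_q^{-|\alpha|}$.*

*Proof.* Distances are taken in the maximum norm. Start with the unit dyadic cubes meeting $\overline Q$. Whenever a cube has side $\ell>1/N$ and its centre is within $10\ell$ of $\partial Q$, replace it by those of its children that meet $\overline Q$.

Let $q$ be a final cube and $z\in q^*$. Then $\operatorname{dist}(z,\partial Q)\ge8\ell_q$ if $\ell_q>1/N$, and $\operatorname{dist}(z,\partial Q)\le23\ell_q$ if $\ell_q<1$. Hence overlapping sets $q^*$ have comparable sides, and property 1 follows.

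Since $\partial Q$ is Lipschitz, at most $C\ell^{-d}$ cubes have side $\ell$. This gives property 2. For property 3, order the cubes, take rescaled bumps $\psi_q$ equal to one on $q$, and put $\chi_q=\psi_q\prod_{q'<q}(1-\psi_{q'})$. ∎

The next lemma is the usual parametrix construction at a single frequency. Here $D=-\mathrm i\partial$.

**Lemma A.4.** *Let $p$ be a polynomial and $\chi\in C_c^\infty((-1,1)^n)$, and let $w,\,p(D)w\in L^2((-1,1)^n)$. Suppose that $p(\zeta)\neq0$ and $|\partial^\gamma p(\zeta)|\le C\rho^{-1}|p(\zeta)|$ for all $\gamma\ne0$. Then*
$$|\widehat{\chi w}(\zeta)|\le C'\sum_{|\gamma|\le J\deg p}\Big(|p(\zeta)|^{-1}\big|[(\partial^\gamma\chi)\,p(D)w]^\wedge(\zeta)\big|+\rho^{-J}\big|[(\partial^\gamma\chi)w]^\wedge(\zeta)\big|\Big).$$

*Proof.* The operator $\mathcal T=1-p(\zeta-D)/p(\zeta)$ has constant coefficients of size $O(1/\rho)$. For a test function $\psi$, integration by parts gives
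$$[\psi\,p(D)w]^\wedge(\zeta)=p(\zeta)\,[(\psi-\mathcal T\psi)w]^\wedge(\zeta).$$
Take $\psi=\sum_{l=0}^{J-1}\mathcal T^l\chi$, so that $\psi-\mathcal T\psi=\chi-\mathcal T^J\chi$. ∎

## Appendix B. Results about Neural Networks

Let $\Lambda\subset\mathbb Z^n$ be finite and let $M\in\{1,2,4,\dots\}$. Denote by $A_M$ the number of unit lattice cubes meeting the radial projection
$$\{M\zeta/K(\zeta):\ \zeta\in\Lambda,\ M/2<K(\zeta)\le M\}.$$
Put $\operatorname{cost}(\Lambda)=\sum_MMA_M$.

**Lemma B.1.** *Suppose that $K\le N^{C_1}$ on $\Lambda$. There is a set of at most $C\rho^{n+2}\operatorname{cost}(\Lambda)$ neurons $\tanh(w\cdot y+b)$ with the following property. Every $e^{\mathrm i\zeta\cdot y}$, $\zeta\in\Lambda$, is a constant plus a complex linear combination of these neurons, up to an error that is negligible in $C^2([-2,2]^n)$. All parameters are bounded by a power of $N$ independent of $J$. Moreover,*
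$$\operatorname{cost}(\Lambda(B))\le CB\ln B\qquad(B\ge2).\tag{B.1}$$

*Proof.* The case $\zeta=0$ is trivial. Let $M/2<K=|\zeta_l|\le M$, and let primes denote the other $d$ coordinates. Fix $\theta\in C_c^\infty((-3,3)^d)$ equal to one on $[-2,2]^d$, and put $\sigma=K/M\in(1/2,1]$.

Expand $\theta(y')e^{\mathrm i\zeta'\cdot y'}$ in a Fourier series of period $2\pi/\sigma$. For $w'\in\mathbb Z^d$, the coefficient of $e^{\mathrm i\sigma w'\cdot y'}$ is $(\sigma/2\pi)^d\,\widehat\theta(\sigma w'-\zeta')$. The terms with $|\sigma w'-\zeta'|>\rho$ have a negligible sum.

Up to a negligible error, $e^{\mathrm i\zeta\cdot y}$ is therefore a combination of functions $e^{\mathrm i\sigma w\cdot y}$ with $w\in\mathbb Z^n$ and $|w-M\zeta/K|\le2\rho$. For each $M$, at most $C\rho^nA_M$ vectors $w$ occur as $\zeta$ varies.

Next let $\psi(s)=\tanh(s+1)-\tanh(s-1)$. This Schwartz function has Fourier transform $\widehat\psi(\sigma)=2\pi\sin\sigma/\sinh(\pi\sigma/2)$, which is bounded away from zero on $[1/2,1]$. Poisson summation gives
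$$\frac1\rho\sum_{r\in\mathbb Z}e^{\mathrm i\sigma r/\rho}\,\psi(s-r/\rho)=\sum_{\nu\in\mathbb Z}\widehat\psi(\sigma+2\pi\rho\nu)\,e^{\mathrm i(\sigma+2\pi\rho\nu)s}.$$
The terms with $\nu\ne0$ are negligible. We take $s=w\cdot y$, so that $|s|\le CM\rho$. Then the terms with $|r|>C'M\rho^2$ are negligible too. Thus $CM\rho^2$ neurons for each $w$ serve all values of $\sigma$. This proves the first assertion.

For $\Lambda(B)$, only values $M\le2B^{1/d}$ occur. The projection lies in $\{K=M,\ L\le L_M\}$, where $L_M=2^{d+1}BM^{-d}\ge1$.

- On a face $|\tau|=M$, the variable $\xi\in[-M,M]^d$ lies within $L_M$ of a sphere of radius $M$.
- On a face $|\xi_l|=M$, fixing a unit cell in the other spatial coordinates confines $\tau$ to two intervals of length $CL_M$.

Hence $A_M\le CM^{d-1}L_M\le CB/M$, and (B.1) follows. ∎

**Lemma B.2** (cf. [3]). *Let $0<h\le1\le R$. The product $s_1\cdots s_p$ can be approximated in $C^2([-R,R]^p)$ with error $C_phR^{p+1}$ by one hidden layer of $2^p$ tanh neurons with parameters $O(h^{-p})$.*

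*Proof.* Choose $b$ with $\tanh^{(p)}(b)\ne0$, and divide the identity
$$\sum_{S\subset\{1,\dots,p\}}(-1)^{p-|S|}\tanh\Big(b+h\sum_{l\in S}s_l\Big)=h^ps_1\cdots s_p\int_{[0,1]^p}\tanh^{(p)}\Big(b+h\sum_lt_ls_l\Big)\,dt$$
by $h^p\tanh^{(p)}(b)$. All derivatives of $\tanh$ are bounded, so the estimate follows. ∎

**Lemma B.3.** *Let $\Phi$ be a Lipschitz map from $C^2(\overline Q)$ to a real Hilbert space, and let $P$ be large. Let $e_1,\dots,e_M$ be orthogonal, with $M\ge P\ln^4P$ and $\|e_l\|\ge\mu\ge e^{-\ln^2P}$. Then more than three quarters of all $s\in\{\pm1\}^M$ satisfy*
$$\Big\|\Phi v-\sum_ls_le_l-e\Big\|\ge\frac{\mu\sqrt M}4\qquad\text{for all }v\in\mathcal N_P\text{ and all }e\perp e_1,\dots,e_M.$$

*Proof.* After deleting unused neurons and padding with zeros, we may assume that all hidden layers have width $P$. There are at most $P^{CP}$ choices for the depth and for the positions of the nonzero parameters. Fix one choice.

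Apply the chain rule layer by layer. With $r$ hidden layers, all derivatives up to order three in the input and the parameters are bounded by $(CP^{1+\ln P})^{3(r+1)}\le e^{C\ln^3P}$. Rounding the parameters gives an $e^{-\ln^3P}$-net of $\mathcal N_P$ in $C^2(\overline Q)$ with at most $e^{CP\ln^3P}$ elements.

For $v'$ in the net, let $s_l'$ be the sign of $\langle\Phi v',e_l\rangle$, taken to be $1$ at zero. If $s$ and $s'$ differ in at least $M/4$ places, the norm in the statement is at least $\mu\sqrt M/2$ for $v'$. By Hoeffding's inequality, the remaining $s$ form a fraction at most $e^{-M/8}$. The union of these exceptional sets over the net has fraction below $1/4$. Passing from $v'$ to a nearby $v$ changes the norm by less than $\mu/4$. ∎

## Appendix C. Proofs of the Error Bounds

### Proof of Theorem 4.1

Both examples are sums over levels $\nu\ge\nu_0$. Level $\nu$ has $M_\nu$ free signs, with $M_{\nu+1}\le CM_\nu$ and $\ln M_\nu\asymp\nu$. At this level we apply Lemma B.3 to three maps $\Phi$, using the largest integer $P_\nu$ with $P_\nu\ln^4P_\nu\le M_\nu$. Some sign vector works for all three maps. The other levels will be orthogonal to this one, so the choices do not interfere. In each application $\mu\ge M_\nu^{-C}$, so the condition on $\mu$ holds.

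Given a large $P$, we use the first level with $P_\nu\ge P$. Then $\mathcal N_P\subset\mathcal N_{P_\nu}$, and
$$M_\nu\le CP\ln^4P,\qquad\nu\le C\ln P.\tag{C.1}$$
Let $(\lambda_l,\varphi_l)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$, with $\varphi_1>0$. By Weyl's law, $\lambda_l\asymp l^{2/d}$.

**(a)** Put $M_\nu=2^\nu$ and $\omega_l=(\lambda_l-a^2/4)^{1/2}$. For large $\nu_0$ define
$$u=\sum_{\nu\ge\nu_0}\nu^{-1}M_\nu^{-k/d-1/2}\sum_{M_\nu\le l<2M_\nu}s_l\,e^{-at/2}\,\frac{\sin\omega_lt}{\omega_l}\,\varphi_l(x).$$
This solves (3.1) with $f=0$ and $u_0=0$. Since $\sum\nu^{-2}<\infty$, we have $\partial_t^iu\in C([0,\infty);D((-\Delta)^{(k+1-i)/2}))$ for $i\le k+1$. So (H2) holds.

Use the maps $v\mapsto v_t(0)\in L^2(\Omega)$ and $v\mapsto\partial_t^iv\in L^2(Q)$, $i=0,1$. Under each of them, the summands of $u$ have orthogonal images. Also $\|\partial_t^i(e^{-at/2}\sin\omega_lt)\|_{L^2(0,T)}\asymp\omega_l^i$. Lemma B.3 gives
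$$\|v_t(0)-u_1\|_{L^2(\Omega)}\ge c\nu^{-1}M_\nu^{-k/d},\qquad\|\partial_t^i(v-u)\|_{L^2(Q)}\ge c\nu^{-1}M_\nu^{-(k+1-i)/d}.$$
Now apply (C.1).

**(b)** We choose the solution first and read off the nonlinearity from it.

*Step 1: a background solution.* Let $\mathcal L=\Box+a\partial_t$ and $u^\circ=g(t)\varphi_1(x)$, where
$$g''+ag'+\lambda_1g=0,\qquad g(0)=1,\qquad g'(0)=0.$$
Then $\mathcal Lu^\circ=0$. Choose $x_0$ and $t_1\in(0,T)$ such that $\overline B(x_0,2t_1)\subset\Omega$ and $g'<0<g$ on $(0,t_1]$.

The energy $g'^2+\lambda_1g^2$ is nonincreasing, and it decreases strictly on $(0,t_1]$. Hence $\sup_{t\ge t_1}|g|<1$. Choose $0<t_-<t_+<t_1$ with $g(t_+)>\sup_{t\ge t_1}|g|$. Then $g$ takes values in $(g(t_+),g(t_-))$ only for $t\in(t_-,t_+)$. Put $Z=B(x_0,t_1)\times(t_-,t_+)$.

*Step 2: the perturbation.* In a fixed compact cube inside $Z$, choose disjoint slabs of thickness $c\nu^{-2}$. In slab $\nu$, place $M_\nu\asymp\nu^{-2}2^{n\nu}$ disjoint cubes $z_{\nu,l}+2^{-\nu}(0,1)^n$. Fix $0\ne b\in C_c^\infty((0,1)^n)$ and put
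$$w=\sum_{\nu\ge\nu_0}\nu^{-1}2^{-\nu(m+2)}\sum_{l=1}^{M_\nu}s_{\nu,l}\,b\big(2^\nu(z-z_{\nu,l})\big),\qquad u=u^\circ+w.$$
The supports are disjoint, and level $\nu$ has $C^{m+2}$-norm $O(1/\nu)$. Hence $w\in C_c^{m+2}(Z)$. For large $\nu_0$ we have $u_t<0$ on $Z$, whatever the signs are.

*Step 3: the nonlinearity.* The map $\Psi(x,t)=(x,u(x,t))$ is a $C^{m+2}$ diffeomorphism from $Z$ onto
$$Z'=\{(x,s):\ x\in B(x_0,t_1),\ g(t_+)\varphi_1(x)<s<g(t_-)\varphi_1(x)\}.$$
By Step 1, no other point of $\Omega\times[0,\infty)$ is mapped into $Z'$. Define $f=-(\mathcal Lw)\circ\Psi^{-1}$ on $Z'$ and $f=0$ elsewhere. Then $f\in C_c^m(\Omega\times(0,\infty))$, and $u$ solves (3.1) for all $t\ge0$ with data $(\varphi_1,0)$. Condition (H2) holds because $m+2\ge k+1$.

*Step 4: the bounds.* Apply Lemma B.3 to the maps $v\mapsto\mathcal L(v-u^\circ)$ and $v\mapsto\partial_t^i(v-u^\circ)$, $i=0,1$, with values in $L^2(Z)$. The images of different bumps have disjoint supports. Since $b$ is nonzero and compactly supported, neither $\Box b$ nor $b_t$ vanishes identically. For large $\nu$ we obtain
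$$\|\mathcal L(v-u)\|_{L^2(Z)}\ge c\nu^{-2}2^{-\nu m},\qquad\|\partial_t^i(v-u)\|_{L^2(Z)}\ge c\nu^{-2}2^{-\nu(m+2-i)}.\tag{C.2}$$

It remains to compare the first norm with $\mathcal E_G(v)$. Let $\mathcal R=\mathcal Lv+f(x,v)$. Since $f$ is globally Lipschitz,
$$|\mathcal L(v-u)|\le|\mathcal R|+C|v-u|.$$
The truncated cone $\{0<t<t_1,\ |x-x_0|<2t_1-t\}$ lies in $Q$ and contains $Z$. The energy inequality on this cone and Grönwall's lemma give $\|v-u\|_{L^2(Z)}\le C\mathcal E_G(v)$. Consequently $\|\mathcal L(v-u)\|_{L^2(Z)}\le C\mathcal E_G(v)$.

Since $2^{-\nu}\asymp(\nu^2M_\nu)^{-1/n}$, the claim follows from (C.1) and (C.2). ∎

### Proof of Theorem 4.2

Take $U,V$ from Lemma A.2 and the cubes from Lemma A.3. Call $q$ *interior* if $\ell_q>1/N$, and a *boundary cube* otherwise. Define
$$g_q(y)=\begin{cases}(\chi_qU)(z_q+\ell_qy)&\text{if }q\text{ is interior},\\(\chi_qV)(z_q+\ell_qy)&\text{if }q\text{ is a boundary cube}.\end{cases}$$
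Expand $g_q$ in a Fourier series on $[-\pi,\pi]^n$ and write $g_q=\pi_q+r_q$. Here $\pi_q$ collects the frequencies in $\Lambda(B_q)$, where
$$B_q=(4\rho)^n(N\ell_q)^d.$$
Since $L\le\sqrt d\,K$, all frequencies of $r_q$ satisfy $K\ge\rho$.

*Step 1: boundary cubes.* By (A.3), $\|g_q\|_{H^{2J}}\le CN^{n/2}$. Hence $r_q$ is negligible in $H^4$, and so also in $L^\infty$.

*Step 2: interior cubes.* Put $\ell=\ell_q$ and $E_q=\|\Box^jU\|_{H^{k+1-j}(q^*)}$. Lemma A.1 and bounded overlap give $\sum_qE_q^2\le C$. Let $\beta_2=\beta$, and consider the weights $m_0=1$, $m_1=K$ and $m_2=K(1+L)$. We claim that
$$\ell^{n/2-i}\,\|m_i\widehat{r_q}\|_{\ell^2(\mathbb Z^n)}\le CN^{-d\beta_i}E_q+\text{negligible},\qquad i=0,1,2.\tag{C.3}$$

First consider the frequencies of $r_q$ with $L<\rho$. By the choice of $B_q$ they satisfy $K>4\rho N\ell$, so $|\tau|\ge K-L\ge3\rho N\ell$. Letting time derivatives fall on the kernel of $S_\phi$ gives
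$$\|\partial_{y_n}^Jg_q\|_{H^2}\le CN^{n/2}(N\ell)^J.$$
These frequencies therefore contribute a negligible amount.

Now consider the frequencies of $r_q$ with $L\ge\rho$. They satisfy $K^dL\ge(N\ell)^d$. Choose $l$ with $|\zeta_l|=K$ and put
$$p(\zeta)=(\tau^2-|\xi|^2)^j\,\zeta_l^{\,k+1-j}.$$
We have $|\tau^2-|\xi|^2|\ge KL$, while the first and second derivatives of this quadratic are $O(K)$ and $O(1)$. Hence each factor of $p$ satisfies the hypothesis of Lemma A.4 at $\zeta$, and by the Leibniz rule so does $p$. Moreover, with $\widetilde U(y)=U(z_q+\ell y)$,
$$|p(\zeta)|\ge K^{k+1}L^j,\qquad\|p(D)\widetilde U\|_{L^2((-1,1)^n)}\le\ell^{k+1+j-n/2}E_q.$$

Apply Lemma A.4, and then Bessel's inequality for each of the $n$ choices of $l$. The terms containing $\rho^{-J}$ are negligible, since $\|\widetilde U\|_{H^2}\le CN^{n/2}$. With $X=K/\ell$ and $Y=L/\ell$, the other terms contribute at most $CE_q\sup X^{-a_i}Y^{-b_i}$ to (C.3). The supremum is over the frequencies under consideration, and
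$$(a_0,b_0)=(k+1,j),\qquad(a_1,b_1)=(k,j),\qquad(a_2,b_2)=(k,j-1).$$
The definitions of $j$ and $\beta_i$ give $a_i\ge d\beta_i$ and $a_i+b_i\ge(d+1)\beta_i$. We also have $1\le Y\le\sqrt d\,X$ and $X^dY\ge N^d$. Therefore
$$X^{a_i}Y^{b_i}=(X^dY)^{\beta_i}X^{a_i-d\beta_i}Y^{b_i-\beta_i}\ge cN^{d\beta_i}.$$
This proves (C.3).

We also need a pointwise bound. Since $n\le6$,
$$\|r_q\|_\infty\le C\|g_q\|_{H^4}\le C\big(\|U\|_\infty+\ell^{4-n/2}\|U\|_{H^4(Q)}\big)\le C.\tag{C.4}$$

*Step 3: the network.* By Lemma B.1, after taking real parts, there is a network $h_q$ with one hidden layer such that $h_q-\pi_q$ is negligible in $C^2([-2,2]^n)$. It has at most $C\rho^{n+2}B_q\ln N$ neurons. Its $C^2(\mathbb R^n)$-norm is $O(N^{C_0})$ with $C_0$ independent of $J$. Put
$$\Theta(y)=\prod_{l=1}^n\tfrac12\Big[\tanh\big(\rho(y_l+\tfrac32)\big)-\tanh\big(\rho(y_l-\tfrac32)\big)\Big].$$

Each function $(\Theta h_q)(y_q)$ is a product of $n+1$ networks with one hidden layer. We multiply these factors by Lemma B.2, with $h=\rho^{-J}$, and sum over $q$. This gives a network $v$ with two hidden layers for which $v-\sum_q(\Theta h_q)(y_q)$ is negligible in $C^2(\overline Q)$. Its parameters are polynomially bounded in $N$.

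Each neuron of the first layer feeds at most $2^{n+1}$ neurons of the second. By Lemma A.3, the number of nonzero parameters is therefore at most
$$C\rho^{n+2}\ln N\sum_qB_q\le C\rho^{2n+2}N^d\ln^2N.\tag{C.5}$$

*Step 4: the error.* Fix $\theta\in C_c^\infty((-2,2)^n)$ equal to one on $[-7/4,7/4]^n$, and put $\Theta_0=\theta\Theta$. Then $\Theta-\Theta_0$ is negligible in $C^2(\mathbb R^n)$, and $\Theta_0-1$ is negligible in $C^2([-1,1]^n)$. We have the identity
$$\Theta h_q=g_q-\Theta_0r_q+\big[(\Theta-\Theta_0)h_q+\Theta_0(h_q-\pi_q)+(\Theta_0-1)g_q\big].$$
After composition with $y_q$, the bracket is negligible in $H^2(Q)\cap L^\infty(Q)$.

Let $\chi_\partial$ be the sum of the $\chi_q$ over the boundary cubes, and put $e_q=(\Theta_0r_q)(y_q)$. Summing over $q$ and using Step 1, we obtain
$$v-u=(U-u)+\chi_\partial(V-U)-\sum_{q\text{ interior}}e_q+e,\tag{C.6}$$
where $e$ is negligible in $H^2(Q)\cap L^\infty(Q)$.

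The first term is controlled by (A.2). For the second, $|\partial^\alpha\chi_\partial|\le CN^{|\alpha|}$ and (A.3) give
$$\|\chi_\partial(V-U)\|_{H^i(Q)}\le CN^{i-k'-2}\le CN^{-d\beta_i},\qquad i=0,1,2.$$

The interior $e_q$ have compact support in $Q$, so they contribute no initial or boundary residual. The derivatives of $\Theta_0$ of order $i\le2$ are $O(\rho^i)$, and $|\tau^2-|\xi|^2|\le CKL$. Rescaling (C.3) gives, up to negligible terms,
$$\|e_q\|_{H^i(Q)}\le C\rho N^{-d\beta_i}E_q\quad(i=0,1),\qquad\|\Box e_q\|_{L^2(Q)}\le C\rho^2N^{-d\beta}E_q.$$
We sum the squares, using bounded overlap and $\sum_qE_q^2\le C$. Since $\beta\le\beta_1\le\beta_0$ and $d\beta\le k'$, this yields
$$\|v-u\|_*\le C\rho^2N^{-d\beta},\qquad\|v-u\|_{H^i(Q)}\le C\rho N^{-d\beta_i}\quad(i=0,1).$$

By (A.3), (C.4) and (C.6), $v$ is bounded on $Q$ uniformly in $N$. So (A.1) gives $\mathcal E_G(v)\le C\rho^2N^{-d\beta}$.

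Finally, choose $\eta$ small in terms of $\varepsilon$ and then fix $J$. Taking the largest power of two $N$ for which (C.5) is at most $P$ proves the theorem. ∎

### Proof of Theorem 4.4

Choose fixed coordinates $y=(z-z_0)/\ell_0$ in which $\overline Q\subset(-1,1)^n$. Multiply the function $V$ of Lemma A.2 by a cutoff that equals one on $Q$ and is supported in $(-1,1)^n$. Let $N'=\lceil\rho N\rceil$, and let $g$ be the Fourier truncation of this product to $K\le N'$. By (A.3), $g-V$ is negligible in $H^4(Q)$.

Put $N''=\lceil (N')^{(n/2-1)/(n-1)}\rceil\le N'$ and
$$\Lambda=\{\zeta\in\mathbb Z^n:\ N'\le\zeta_1\le3N',\ \ 0\le\zeta_l<N''\text{ for }l\ge2\}.$$
On this box $K=\zeta_1$. At most three values of $M$ occur, and $A_M\le C(N'')^{n-1}$ for each of them. Hence $\operatorname{cost}(\Lambda)\le C(N')^{n/2}$.

The spectrum of $g$ is covered by $C(N')^{n/2}$ disjoint translates $\alpha+\Lambda$, with $\alpha\in\mathbb Z^n$ and $|\alpha|\le CN'$. Thus
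$$g(y)=\sum_\alpha g_\alpha(y)\prod_{l=1}^ne^{\mathrm i\alpha_ly_l},$$
where every $g_\alpha$ has spectrum in $\Lambda$. The frequencies of the univariate factors lie on the coordinate axes and form a set of cost $O(N')$.

By Lemma B.1, one common first layer with $C\rho^{n+2}(N')^{n/2}$ neurons approximates the real and imaginary parts of all factors. The real part of each summand is a sum of boundedly many products of $n+1$ real factors. By Lemma B.2, a second layer with $C(N')^{n/2}$ neurons forms all these products.

The resulting network $v$ has polynomially bounded parameters, and $v-V$ is negligible in $H^2(Q)\cap L^\infty(Q)$. So (A.1)–(A.3) give $\mathcal E_G(v)\le CN^{-k'}$. The width is at most $C\rho^{2n+2}N^{n/2}$. Choosing $\eta$ small and $N$ maximal proves the upper bound.

For the converse, let $W$ be large. A network with two hidden layers of width $W$ and parameters bounded by $W^\kappa$ belongs to $\mathcal N_P$ with $P=2W^2$. The lower bound follows from Theorem 4.1(b). ∎
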